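\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf A Short Proof of Cubic Convergence\\ for the Third-Order Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The unregularized third-order Newton method steps to the local minimum of the cubic Taylor expansion of the objective. We give a short, self-contained proof of the theorem of Silina and Zhang that this method is locally well-defined and converges cubically when the objective is $m$-strongly convex with an $L$-Lipschitz third derivative. The proof minimizes the Taylor expansion over a ball, and one chain of inequalities then yields both the existence of the next iterate and the rate. It also gives the explicit radius of convergence $\sqrt{8m/(9L)}$, which is within one percent of the best possible.
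\end{abstract}

\section{Introduction}\label{Sec: Introduction}

The local quadratic convergence of Newton's method can be proved in a few lines. One reason is that, near a nondegenerate minimum, the quadratic model of the objective is convex and its minimizer is given by a formula. A cubic model has neither property: it is typically unbounded below, and it need not have a local minimum even when the objective is strongly convex.

Most higher-order methods avoid this difficulty by adding a regularization term to the model~\cite{nesterov}, and their local rates are studied in~\cite{doikov,acz,welzel,tervoert}. Silina and Zhang~\cite{zhang} instead step to the local minimum of the cubic model itself, which can be computed by semidefinite programming~\cite{az}. Their main result~\cite[Theorem~3.2]{zhang} concerns a strongly convex function $f$ with a Lipschitz third derivative and minimum $x^*$. It states that, from any starting point close enough to $x^*$, the iterates satisfy $\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^3$ for some constant $C$.

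The existing proofs treat the existence of the step and its accuracy separately. In~\cite{zhang}, existence is obtained by solving for the local minimum of the model on each line through the iterate, choosing the best line by compactness, and showing with a sequence argument that the resulting point is a local minimum in $\R^n$. The rate is then obtained by expanding the stationarity equation, bounding the Taylor remainders of both the gradient and the Hessian, and inverting an average of two Hessians of the model. Cai, Zhu, Cartis, and Zardini~\cite[Theorem~4.11]{cai} derive the rate again for their globalized algorithm. They construct a local branch of strict local minima of the model, identify it with the step through the classification of local minima of cubics, and then estimate the error. The more general theory of Welzel, Liu, Hauser, and Cartis~\cite{welzel}, for adaptively regularized methods of any order, also allows zero regularization when a suitable local minimum of the model is selected.

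The purpose of this paper is to obtain existence and accuracy from the same inequality. If the iterate is at distance $r$ from $x^*$, we minimize the model over the ball of radius $3r/2$ around the iterate. Because this ball contains $x^*$, strong convexity of $f$ forces every minimizer to lie within $O(r^3)$ of $x^*$. This is the desired rate. It also places the minimizer in the interior of the ball, so that it is an unconstrained local minimum.

Compared to the proofs above, there is no separate construction of the step and no bound on its length to prove, since the ball supplies both. We never estimate the Hessian of the model, invert a matrix, or use a result on local minima of multivariate cubics.

The ingredients are standard. Combining the gradient remainder at the new point with strong convexity is the usual route to local rates for regularized methods; see~\cite{doikov}, \cite[Lemma~3.3]{welzel}, and, for variational inequalities, \cite[Section~4]{huang}. The optimality condition of a constrained convex model is tested against $x^*$ in~\cite[Theorem~5.6]{tervoert}. Our key inequality is a version of the classical stability estimate for minimizers under perturbation of the objective (cf.~\cite[Proposition~4.32]{bonnans}), and the ball plays the role of an inactive trust region~\cite{conn}. Restricting a cubic to a line to obtain uniqueness comes from~\cite{az,zhang}. Our contribution is to arrange these ideas so that the error estimate is also the existence proof.

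\subsection*{Organization and Contributions}

Section~\ref{Sec: Preliminaries} fixes notation and proves the three calculus facts that we use. Section~\ref{Sec: Convergence} contains the new proof of well-definedness and cubic convergence (Theorems~\ref{Thm: Step} and~\ref{Thm: Convergence}). Section~\ref{Sec: Constants}, which is not needed for that proof, records some variations and shows that the radius of convergence is nearly optimal. Section~\ref{Sec: Conclusion} concludes.

\section{Preliminaries and Notation}\label{Sec: Preliminaries}

Vectors carry the Euclidean norm. We regard a symmetric $n\times n\times n$ tensor $H$ as a trilinear form, with norm $\|H\| := \max\{H[u,v,w] : \|u\|,\|v\|,\|w\|\le 1\}$. The vector $H[s,s]$ is defined by $u^TH[s,s]=H[u,s,s]$ for all $u$, and so has norm at most $\|H\|\|s\|^2$.

Let $f:\R^n\to\R$ be three times continuously differentiable. We say that $f$ is \emph{strongly convex} with parameter $m>0$ if $\nabla^2 f(x)\succeq mI$ for all $x$, and that its third derivative is \emph{Lipschitz} with parameter $L>0$ if $\|\nabla^3f(x)-\nabla^3f(y)\|\le L\|x-y\|$ for all $x,y$. The third-order Taylor expansion of $f$ at $x$ is the polynomial $\Phi_{f,x}$ given by
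\[
\Phi_{f,x}(x+s) := f(x)+\nabla f(x)^Ts+\frac12 s^T\nabla^2f(x)s+\frac16\nabla^3f(x)[s,s,s].
\]

We need three facts. First, if $f$ is strongly convex with parameter $m$ and has minimum $x^*$, then
\begin{equation}\label{Eq: Convexity}
m\|y-x^*\|^2\le \nabla f(y)^T(y-x^*)\quad\text{for all } y.
\end{equation}
Indeed, $\nabla f(x^*)=0$, so $\nabla f(y)=\int_0^1\nabla^2f(x^*+\tau(y-x^*))(y-x^*)\,d\tau$.

Second, with $s:=y-x$, Taylor's formula for $\nabla f$ gives
\begin{equation}\label{Eq: Remainder}
\nabla f(y)-\nabla\Phi_{f,x}(y)=\int_0^1(1-\tau)\big(\nabla^3f(x+\tau s)-\nabla^3f(x)\big)[s,s]\,d\tau.
\end{equation}
If $\nabla^3 f$ is Lipschitz with parameter $L$, it follows from $\int_0^1\tau(1-\tau)\,d\tau=\frac16$ that
\begin{equation}\label{Eq: Taylor}
\|\nabla f(y)-\nabla\Phi_{f,x}(y)\|\le\frac L6\|y-x\|^3.
\end{equation}

Third, a univariate polynomial $q$ of degree at most three with two distinct local minima is constant. To see this, place the minima at $0$ and $1$. Then $q'(t)=ct(t-1)$ for some $c$, and the conditions $q''(0)=-c\ge0$ and $q''(1)=c\ge0$ force $c=0$.

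\section{Convergence of the Unregularized Third-Order Newton Method}\label{Sec: Convergence}

The method of~\cite{zhang} is the following.

\begin{algorithm}[H]
\caption{The unregularized third-order Newton method}\label{Alg: 3ON}
\begin{algorithmic}[1]
\State {\bf Input:} objective $f$, starting point $x^0$, tolerance $\epsilon>0$
\For{$k=0,1,2,\ldots$}
\State If $\|\nabla f(x^k)\|\le\epsilon$, stop and return $x^k$
\State Otherwise, take as $x^{k+1}$ the local minimum of $\Phi_{f,x^k}$
\EndFor
\end{algorithmic}
\end{algorithm}

We first consider a single step, and show at the same time that it is well-defined and that it lands close to $x^*$. Set
\[
C:=\frac{9L}{16m},\qquad D:=\sqrt{\frac{8m}{9L}},\qquad\text{so that}\quad CD^2=\frac12.
\]

\begin{theorem}\label{Thm: Step}
Let $f$ be strongly convex with parameter $m$ and minimum $x^*$, and let its third derivative be Lipschitz with parameter $L$. If $r:=\|x-x^*\|$ satisfies $0<r<D$, then $\Phi_{f,x}$ has exactly one local minimum $y$ in $\R^n$. This minimum is strict, and
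\begin{equation}\label{Eq: Step}
\|y-x^*\|\le Cr^3<\frac r2.
\end{equation}
\end{theorem}

\begin{proof}
Write $p:=\Phi_{f,x}$, let $B$ be the closed ball of radius $3r/2$ centered at $x$, and let $y$ be any minimizer of $p$ over the compact set $B$. The segment from $y$ to $x^*$ lies in $B$, so $\nabla p(y)^T(y-x^*)\le0$. Together with~\eqref{Eq: Convexity} and~\eqref{Eq: Taylor}, this gives
\begin{equation}\label{Eq: Key}
m\|y-x^*\|^2\le\nabla f(y)^T(y-x^*)\le\big(\nabla f(y)-\nabla p(y)\big)^T(y-x^*)\le\frac L6\Big(\frac{3r}2\Big)^3\|y-x^*\|.
\end{equation}
Since $Cr^2<\frac12$, we obtain~\eqref{Eq: Step}. In particular, $\|y-x\|<r/2+r$. Thus every minimizer of $p$ over $B$ is an interior point of $B$, and hence a local minimum of $p$.

If $p$ had a local minimum $z\ne y$ anywhere in $\R^n$, then its restriction to the line through $y$ and $z$ would have two local minima and would be constant. This line meets the boundary of $B$, so $p$ would attain its minimum over $B$ at a boundary point, which we have just excluded. Hence $y$ is the only local minimum of $p$. It is therefore also the only minimizer over $B$, and so it is strict.
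\end{proof}

Iterating this step gives~\cite[Theorem~3.2]{zhang}, with explicit constants.

\begin{theorem}\label{Thm: Convergence}
Let $f$ be as in Theorem~\ref{Thm: Step}. If $\|x^0-x^*\|<D$, then every step taken by Algorithm~\ref{Alg: 3ON} is well-defined, and
\[
\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^3\le\frac12\|x^k-x^*\|.
\]
\end{theorem}

\begin{proof}
A step is taken only when $\nabla f(x^k)\ne0$, and then $x^k\ne x^*$. If $\|x^k-x^*\|<D$, Theorem~\ref{Thm: Step} shows that $x^{k+1}$ is well-defined and satisfies both inequalities. In particular $\|x^{k+1}-x^*\|<D$, and the claim follows by induction.
\end{proof}

\section{Variations and Sharpness of the Constants}\label{Sec: Constants}

\subsection{Weaker Assumptions}

The proof of Theorem~\ref{Thm: Step} uses $f$ only on $B$, which lies within distance $5r/2$ of $x^*$. After decreasing $D$, it therefore applies to any local minimum $x^*$ at which $\nabla^2f$ is positive definite and near which $\nabla^3f$ is Lipschitz.

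The same proof recovers~\cite[Theorem~3.1]{zhang}, which asserts without a Lipschitz assumption that $\Phi_{f,x}$ has a strict local minimum for $x$ near $x^*$. Let $M$ bound the continuous function $\|\nabla^3f\|$ on the unit ball around $x^*$. For $0<r\le2/5$, identity~\eqref{Eq: Remainder} lets us replace $\frac L6(3r/2)^3$ by $M(3r/2)^2$ in~\eqref{Eq: Key}. This still gives $\|y-x^*\|<r/2$ for small $r$, which is all that the rest of the proof uses. For $r=0$, the model has zero gradient and a positive definite Hessian at $x^*$, so $x^*$ is a strict local minimum.

\subsection{The Constants $C$ and $D$}

For any $\theta\in(1,2]$, we may take $B$ to have radius $\theta r$. The proof then gives $\|y-x^*\|\le C_\theta r^3<(\theta-1)r$ whenever $0<r<D_\theta$, and hence cubic convergence, with
\[
C_\theta:=\frac{\theta^3L}{6m},\qquad D_\theta:=\sqrt{\frac{6m(\theta-1)}{\theta^3L}}.
\]
The choice $\theta=3/2$ maximizes $D_\theta$ and gives $D\approx0.9428\sqrt{m/L}$. Letting $\theta$ decrease to $1$ shows that every factor larger than $L/(6m)$ is valid on a small enough ball. Neither conclusion leaves much room for improvement.

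\begin{proposition}\label{Prop: Sharp}
Fix $m,L>0$. Each of the following holds for some univariate $f$ satisfying the assumptions of Theorem~\ref{Thm: Step}.
\begin{enumerate}
\item There is a point $x$ with $|x-x^*|=0.95\sqrt{m/L}$ for which $\Phi_{f,x}$ has no critical point.
\item For every $x<x^*$, every critical point $y$ of $\Phi_{f,x}$ satisfies $|y-x^*|>\frac{L}{6m}|x-x^*|^3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Replacing $f(t)$ by $\frac{m^2}{L}f(t\sqrt{L/m})$ turns an example with parameters $(1,1)$ into one with parameters $(m,L)$, so we may assume $m=L=1$. Both functions below have $f''\ge1$, $f''''=1$, and $x^*=0$.

For the first claim, take $f(t)=\frac12t^2+\frac1{24}(t-\frac14)^4+\frac1{384}t$ and $x=-0.95$. Then $f'(x)<-1.235$, $f''(x)=1.72$, and $f'''(x)=-1.2$. The quadratic $\Phi_{f,x}'$ has no real root, because its discriminant is
\[
f''(x)^2-2f'(x)f'''(x)<2.9584-2.964<0.
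\]

For the second claim, take $f(t)=\frac12t^2+\frac1{24}t^4$ and $x=-r<0$. Then $\Phi_{f,x}(t)=f(t)-\frac1{24}(t+r)^4$, so a critical point $y$ satisfies $6y=(y+r)^3-y^3$. The right-hand side is positive, so $y>0$, and therefore $6y=r^3+3r^2y+3ry^2>r^3$.
\end{proof}

The last display in the proof of~\cite[Theorem~3.2]{zhang} carries the factor $L/(6m)$. By the second claim, this value can be approached but not attained; the estimates preceding that display yield $2L/(3m)$. The statement of the theorem there leaves $C$ unspecified and is unaffected.

\section{Conclusion}\label{Sec: Conclusion}

Minimizing the cubic model over a ball that contains $x^*$ reduces the local theory of the third-order Newton method to the chain of inequalities~\eqref{Eq: Key} and a fact about univariate cubics. The ball appears only in the analysis, so the algorithm is unchanged and needs no knowledge of $m$, $L$, or $r$. The largest radius of convergence valid for all functions with given parameters lies between $0.942\sqrt{m/L}$ and $0.95\sqrt{m/L}$. We have not determined its exact value.

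\end{document}
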